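\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scB}{\mathcal{B}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\cut}{\mathrm{Cut}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\alg}{\textsc{rfc}}
\newcommand{\sfo}{\textsc{ShortForest}}
\newcommand{\spl}{\textsc{Split}}
\newcommand{\rew}{\textsc{Reweight}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\bf Tight Mistake Bounds for Active Link Classification\\ with Few Queries Beyond a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a connected signed network with $n$ nodes and $m$ edges, an active link classifier needs $n-1$ labels even if the network is perfectly balanced. We determine what $k$ further labels are worth. We give a polynomial-time algorithm whose expected number of mistakes is within a factor $\scO\bigl(\log(2+\frac{n}{k+1})\bigr)$ of the two-correlation clustering index, and whose mistakes are always within a factor $\scO\bigl(\frac{m}{k+1}\bigr)$. The logarithmic factor is optimal, even for adaptive learners on planar graphs. We also characterize the best factor on each individual graph, and show that the worst-case factor for deterministic learners is of order $\min\bigl\{\frac{m}{k+1},\sqrt{\frac{mn}{k+1}}\bigr\}$. The main tool is a spanning forest with $j$ roots whose stretch is logarithmic in $n/j$ rather than in $n$.
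\end{abstract}

\section{Introduction}
Each link of a signed network records either affinity or antagonism, and link classification is the problem of inferring the unobserved signs from the observed ones. Observing a sign may require surveying a pair of users or running an experiment, so it pays to choose carefully which signs to observe. The usual inductive bias comes from structural balance \cite{Har53,CH56}: the nodes should split into two camps, with positive links inside the camps and negative links across. The two-correlation clustering index $\Delta_2(Y)$ counts the signs of a labeling $Y$ that must be changed to make this true. On a connected graph with $n$ nodes and $m$ edges, a learner whose mistakes are bounded by a multiple of $\Delta_2(Y)$ needs a budget of at least $n-1$ queries. We therefore write the budget as $n-1+k$, and ask how the multiple depends on the \textsl{surplus} $k$.

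The first bounds valid on all signed graphs are due to Cesa-Bianchi, Gentile, Vitale and Zappella \cite{CGVZa}. Their main result (Theorem~9 there) is that, for $3<\rho\le m/n$, the algorithm \textsc{cccc} queries at most $3m/\rho$ labels and makes $\scO\bigl(\Delta_2(Y)\rho^{3/2}\sqrt n\bigr)$ mistakes. This budget is at least $3n$. Their simplified algorithm allows a small surplus, with a factor of order $m^{3/2}/(k+1)$. For randomly flipped labels, a companion paper \cite{CGVZb} obtains a factor of order $1+n/(k+1)^{2/3}$ relative to the expected number of flips.

Later work on spanning trees has direct consequences for $k=0$. Following \cite{AKPW95,EEST08,AN19}, Hajiaghayi \cite{Haj26} constructed spanning trees of logarithmic stretch. By the duality between stretch and congestion \cite{Rac08,AF09}, predicting along a random such tree gives $\scO(\Delta_2(Y)\log n)$ expected mistakes. The low-congestion trees of Chandran, Cheung and Issac \cite{CCI18} give $\scO(\Delta_2(Y)\sqrt{mn})$ mistakes deterministically. The standard ways of adding a few edges to a tree do not show how the logarithm should decay with $k$. M\k{a}dry's $j$-trees \cite{Mad10} are obtained by cutting a low-stretch tree of the whole graph, and inherit its dependence on $\log n$. The approximation guarantees of ultrasparsifiers \cite{KMST10,JS21} are at least linear in $n/k$.

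In this paper we determine the dependence on $k$ up to constant factors. Our main result (Theorem~\ref{t:main}) is a polynomial-time learner that makes
\[
\scO\Bigl(\Delta_2(Y)\log\bigl(2+\tfrac{n}{k+1}\bigr)\Bigr)\ \text{mistakes in expectation, and}\ \
\scO\Bigl(\Delta_2(Y)\,\tfrac{m}{k+1}\Bigr)\ \text{always.}
\]
Within the budget of \textsc{cccc}, this replaces $\rho^{3/2}\sqrt n$ by $\rho$ in the worst case and by a constant in expectation. That range only requires sparsification and a semidefinite program. The substance of the theorem is the range $k=o(n)$, where almost the whole budget goes into keeping the query set connected. For instance, $n+n/(\log n)^{100}$ queries already give a factor $\scO(\log\log n)$. The proof rests on a construction of rooted forests whose stretch depends only on the average number of nodes per root.

We show that the logarithmic bound cannot be improved, even with adaptive queries. We also show that rooted forests capture the problem on \textsl{every} graph: the best factor achievable on $G$ is, up to constants, the stretch of the best forests of $G$ with $k+1$ roots. Finally, we prove that the worst-case factor for deterministic learners is of order $\sqrt{mn/(k+1)}$ until $k$ reaches the average degree, and of order $m/(k+1)$ afterwards.

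\section{Preliminaries}\label{s:prel}
Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ nodes and $m$ edges, and $Y\in\spin^E$ is an unknown labeling. A two-clustering $x\in\spin^V$ \textsl{violates} the edge $e=(u,v)$ if $Y_e\ne x_ux_v$. The index $\Delta_2(Y)$ is the least number of edges violated by a two-clustering, and $Y$ is \textsl{balanced} if $\Delta_2(Y)=0$. For $S\subseteq V$, let $E[S]$ be the edge set of the induced graph $G[S]$, and let $\cut(S)$ be the set of edges with exactly one endpoint in $S$. The \textsl{volume} of $S$ is the sum of the degrees in $G$ of its nodes. All constants hidden in asymptotic notation are absolute.

We use the protocol of \cite{CGVZa}. The learner sees $G$, selects a query set, receives its labels, and predicts the remaining (test) labels. We denote by $M$ the number of wrong predictions. The learner has \textsl{surplus} $k$ if it never queries more than $n-1+k$ labels. It has \textsl{factor} $c$ on $G$ if $\E\,M\le c\,\Delta_2(Y)$ for every $Y$, where the expectation is over the learner's coins. Where stated, our lower bounds also cover \textsl{adaptive} learners, which see each label before choosing the next query.

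A \textsl{rooted forest} is a spanning forest $F\subseteq E$ together with a set $R$ of roots, one in each tree. Let $r(v)$ be the root of the tree containing $v$, and let $P_v$ be the edge set of the path in $F$ from $v$ to $r(v)$. An edge $(u,v)$ is \textsl{crossing} if $r(u)\neq r(v)$. A \textsl{branch} is a connected component of the forest left after deleting the roots. The \textsl{circuit} of $e=(u,v)\in E$ and the \textsl{load} of $f\in E$ are
\[
C_e=\{e\}\cup(P_u\triangle P_v),\qquad L_F(f)=\bigl|\{e\in E: f\in C_e\}\bigr|~.
\]
For $e\notin F$, the circuit $C_e$ is the cycle closed by $e$ once all roots are identified. If $f\notin F$ then $L_F(f)=1$. If $f\in F$, let $S_f=\{v:f\in P_v\}$. Then $S_f$ lies in a single branch, and $f\in C_e$ if and only if $e\in\cut(S_f)$. Hence $L_F(f)=|\cut(S_f)|$.

Given edge lengths $\ell_e>0$, write $\ell(A)=\sum_{e\in A}\ell_e$. Double counting gives
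\begin{equation}\label{e:double}
\sum_{e\in E}\ell(C_e)=\sum_{f\in E}\ell_f\,L_F(f)~.
\end{equation}
We define the \textsl{$j$-root stretch} of $G$ as
\[
\sigma_j(G)=\sup_{\ell>0}\ \min_{F}\ \frac{1}{\ell(E)}\sum_{e\in E}\ell(C_e)~,
\]
where $F$ ranges over rooted forests with at most $j$ roots. This quantity is at least $1$ and is nonincreasing in $j$. It cannot drop abruptly.\footnote{Proofs are collected in Appendices~\ref{a:lower} and~\ref{a:upper}.}
\begin{lemma}\label{l:halve}
For every $G$ and $j\ge1$, we have $\sigma_j(G)\le3\,\sigma_{2j}(G)$.
\end{lemma}

Our upper bounds use three known results. The first provides low-stretch trees that also preserve distances from a given node.\footnote{The first inequality is (2) in \cite{Haj26} with unit demands. The second is the constant distortion from the protected path of that construction (Sections~2.1 and~4 there). In the initial call this path is a single, arbitrarily chosen node (Section~3 there).}
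\begin{proposition}[Hajiaghayi \cite{Haj26}]\label{p:tree}
There are a constant $\kappa$ and a deterministic polynomial-time algorithm that, given a connected graph $G'=(V',E')$ with positive rational lengths $\ell$ and a node $a$, returns a spanning tree $T$ such that
\[
\sum_{(u,v)\in E'}d_T(u,v)\le\kappa\ln(2|V'|)\,\ell(E')\quad\text{and}\quad d_T(a,v)\le\kappa\,d_{G'}(a,v)\ \text{ for all }v\in V'.
\]
\end{proposition}
The second extends the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS12}.
\begin{proposition}[de Carli Silva, Harvey and Sato {\cite[Theorem 3]{dHS16}}]\label{p:sparse}
There are an integer $c_0$ and a deterministic polynomial-time algorithm that, given positive semidefinite $D\times D$ matrices $A_e$, returns coefficients $y_e\ge0$, at most $c_0D$ of them nonzero, such that $\sum_eA_e\preceq\sum_ey_eA_e\preceq2\sum_eA_e$.
\end{proposition}
The third is needed only for Theorem~\ref{t:det}.
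\begin{proposition}[Chandran, Cheung and Issac {\cite[Lemma 1.5]{CCI18}}]\label{p:conn}
A $t$-vertex-connected graph with $m'$ edges has a spanning tree in which every edge has load at most $4m'/t$.
\end{proposition}

\section{Lower bounds on the number of mistakes}\label{s:lower}
This section shows how large the factor of a learner with surplus $k$ has to be. Each of the three bounds is matched in Section~\ref{s:active}.

\subsection{Randomized learners}
A connected query set with surplus $k$ contains a forest with $\scO(k)$ roots in which a single flipped label either goes unnoticed or cannot be located. This gives a bound that holds on any graph and for any prediction rule.
\begin{theorem}\label{t:lowinst}
For every $G$ and $k\ge0$, any learner with surplus $k$ and factor $c$ on $G$ satisfies $1+c\ge\frac16\,\sigma_{k+1}(G)$.
\end{theorem}
In the worst case the factor is logarithmic in $n/k$, and adaptivity does not help.
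\begin{theorem}\label{t:lowrand}
For every $n\ge2$ and $k\ge0$, there is a connected planar graph with $n$ nodes on which any learner with surplus $k$ and factor $c$, adaptive or not, satisfies $1+c=\Omega\bigl(\log(2+\frac n{k+1})\bigr)$.
\end{theorem}

\subsection{Deterministic learners}
Without randomization the factor becomes polynomial. The next bound applies at all densities. It adapts the three-block constructions used for spanning tree congestion in \cite{Ost04,CCI18}.
\begin{theorem}\label{t:lowdet}
For all integers $d\ge1$, $k\ge0$ and every even $q\ge4$, there is a connected graph with $n=\Theta(dq)$ nodes and $m=\Theta(dn)$ edges on which any deterministic learner with surplus $k$ and factor $c$, adaptive or not, satisfies
\[
1+c=\Omega\left(\min\left\{\frac m{k+1},\sqrt{\frac{mn}{k+1}}\right\}\right).
\]
\end{theorem}

\section{Rooted forests and active learning}\label{s:active}
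Our learner queries a rooted forest and a few crossing edges. The forest relates each node to its root, and the crossing edges relate the roots to one another. As in \cite{CGVZa}, mistakes are charged to the loads of the violated edges. We describe the prediction phase first, since it dictates what the selection phase must achieve.

\subsection{The prediction phase}
A \textsl{design} is a rooted forest $F$ together with integer weights $w_e\ge0$, vanishing on non-crossing edges, such that
\begin{equation}\label{e:dom}
\sum_{(u,v)\in E}\bigl(\xi_{r(u)}-\xi_{r(v)}\bigr)^2\le\sum_{e=(u,v)\in E}w_e\bigl(\xi_{r(u)}-\xi_{r(v)}\bigr)^2\qquad\text{for all }\xi\in\R^R.
\end{equation}
Its query set is $F\cup\{e:w_e>0\}$. The \textsl{weighted load} of $f\in E$ is
\[
W(f)=\sum_{e\,:\,f\in C_e}(1+w_e)~.
\]
Let $\pi(v)$ be the product of the labels on $P_v$, and set $Z_e=\pi(u)Y_e\pi(v)$ for $e=(u,v)$. The learner knows $Z_e$ whenever $w_e>0$. It finds unit vectors $z_a\in\R^R$, one for each root $a$, that minimize
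\begin{equation}\label{e:sdp}
\sum_{e=(u,v)\,:\,w_e>0}w_e\,\bigl\|z_{r(u)}-Z_e\,z_{r(v)}\bigr\|^2
\end{equation}
up to additive error $1$. This is a semidefinite program in the Gram matrix of the vectors, as in \cite{GW95}, and takes polynomial time. A test edge $(u,v)$ is predicted by
\begin{equation}\label{e:pred}
\widehat Y_{u,v}=\pi(u)\,\pi(v)\,\sgn\bigl\langle z_{r(u)},z_{r(v)}\bigr\rangle~,
\end{equation}
with $\sgn(0)=+1$. The vectors are never rounded to a two-clustering. This way of avoiding the hardness of cut problems is familiar from online matrix prediction \cite{HKS12}.
\begin{lemma}\label{l:predict}
Let $E_\Delta$ be the set of edges violated by an arbitrary two-clustering. For every design, rule~(\ref{e:pred}) makes at most $4\sum_{f\in E_\Delta}W(f)$ mistakes.
\end{lemma}

\subsection{The selection phase}
By Lemma~\ref{l:predict}, we want a random design in which every weighted load is small on average and never too large. We build it from three subroutines. The first one, \sfo, is the central construction of the paper.
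\begin{theorem}\label{t:forest}
Given $G$, positive rational lengths $\ell$ and an integer $j\ge1$, \sfo$(\ell,j)$ computes in deterministic polynomial time a rooted forest with at most $j$ roots such that
\[
\sum_{e\in E}\ell(C_e)=\scO\bigl(\log(2+n/j)\bigr)\,\ell(E)~.
\]
In particular, $\sigma_j(G)=\scO\bigl(\log(2+n/j)\bigr)$.
\end{theorem}
\sfo\ places the roots so that a node at distance $h$ from them has fewer than $\lceil n/j\rceil$ nodes at distance less than $h/2$. It slices the graph into layers in which $h$ is nearly constant, and cuts each layer into pieces of radius less than $h/2$. The pieces are therefore small, and Proposition~\ref{p:tree} is applied only inside them. Each piece is attached directly to a lower layer. A path to the roots thus visits at most one piece per layer, and its length is bounded by a geometric series of order $h$.

The second subroutine limits the volume of the branches. It uses M\k{a}dry's device \cite{Mad10} of deleting a least loaded edge between consecutive roots.
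\begin{lemma}\label{l:split}
Given a rooted forest $F$ with at most $j$ roots, \spl$(F,j)$ computes in polynomial time a rooted forest $F'\subseteq F$ with at most $3j$ roots, such that every branch has volume at most $2m/j$ and $L_{F'}(f)\le2L_F(f)$ for all $f\in E$. If $j=1$, then $F'=F$.
\end{lemma}
The third subroutine chooses the crossing edges to query. Let $c_1=7c_0$.
\begin{lemma}\label{l:weights}
Let $1\le j\le m$, let $\ell$ be positive rational lengths, and let $F$ be a rooted forest with at most $3j$ roots whose branches have volume at most $2m/j$. Then \rew$(F,\ell,j)$ computes in deterministic polynomial time a design $(F,w)$ with at most $c_1j$ nonzero weights such that
\[
\max_{f\in E}W(f)\le\frac{16m}{j}\qquad\text{and}\qquad\sum_{f\in E}\ell_fW(f)\le4\sum_{f\in E}\ell_fL_F(f)~.
\]
\end{lemma}
Our algorithm \alg\ (Rooted Forest Classifier) is given in Figure~\ref{f:alg}. It follows the multiplicative weights scheme of \cite{Rac08,AF09}: an edge that is heavily loaded in one design is lengthened, so that later designs avoid it. Line~7 is the only random step.

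\begin{figure}[t]
\hrule\vspace{.03in}
\begin{tabbing}
\hspace{.3in}\=\hspace{.3in}\=\kill
\alg$(k)$ \qquad Parameter: integer $k$ with $0\le k\le m-n+1$.\\
{\tt 1.}\>$j\leftarrow\max\{1,\lfloor k/c_1\rfloor\}$,\ \ $\Lambda\leftarrow16m/j$,\ \ $N\leftarrow\lceil\Lambda\ln(2m)\rceil$,\ \ $\ell\leftarrow(1,\dots,1)$\\
{\tt 2.}\>\textbf{For} $t=1,\dots,N$\\
{\tt 3.}\>\>$F\leftarrow\sfo(\ell,j)$\\
{\tt 4.}\>\>$F_t\leftarrow\spl(F,j)$\\
{\tt 5.}\>\>$(F_t,w_t)\leftarrow\rew(F_t,\ell,j)$, with weighted loads $W_t$\\
{\tt 6.}\>\>\textbf{For each} $f\in E$, set $\ell_f\leftarrow\ell_f\,\bigl(1+W_t(f)/\Lambda\bigr)$\\
{\tt 7.}\>Draw $t\in\{1,\dots,N\}$ uniformly, and use the query set of $(F_t,w_t)$\\
{\tt 8.}\>Solve~(\ref{e:sdp}) for this design, and predict the test edges by~(\ref{e:pred})
\end{tabbing}
\vspace{-.1in}\hrule
\caption{\label{f:alg}The Rooted Forest Classifier \alg.}
\end{figure}

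\begin{theorem}\label{t:main}
For every $G$ and $0\le k\le m-n+1$, \alg$(k)$ runs in polynomial time and queries at most $n-1+k$ labels. For every labeling $Y$,
\[
\E\,M=\scO\left(\Delta_2(Y)\,\log\Bigl(2+\frac n{k+1}\Bigr)\right).
\]
Moreover, for every $Y$ and every outcome of the random draw,
\[
M=\scO\left(\Delta_2(Y)\,\frac m{k+1}\right).
\]
\end{theorem}
\begin{remark}
To compare with \cite[Theorem 9]{CGVZa}, let $3<\rho\le m/n$ and $k=\lfloor m/\rho\rfloor$. Then \alg\ queries at most $2m/\rho$ labels. It makes $\scO(\Delta_2(Y))$ mistakes in expectation, and $\scO(\rho\,\Delta_2(Y))$ mistakes even if $Y$ is chosen after the query set. In the random model of \cite{CGVZa,CGVZb}, each label of a balanced labeling is flipped with probability at most $p$. There $\E\,\Delta_2(Y)\le pm$, so for every $k$ we get $\scO\bigl(pm\log(2+\frac n{k+1})\bigr)$ expected mistakes.
\end{remark}

\subsection{Matching the remaining lower bounds}
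Theorem~\ref{t:main} matches Theorem~\ref{t:lowrand}. It also matches Theorem~\ref{t:lowdet} when $k+1\ge m/n$, since fixing $t=1$ makes \alg\ deterministic. If Line~3 uses an optimal forest, we match Theorem~\ref{t:lowinst} as well.
\begin{theorem}\label{t:inst}
For every $G$ and $0\le k\le m-n+1$, the infimum $c^*(G,k)$ of the factors of learners with surplus $k$ on $G$ satisfies
\[
1+c^*(G,k)=\Theta\bigl(\sigma_{k+1}(G)\bigr)~.
\]
\end{theorem}
When $k$ is below the average degree, a deterministic learner does better by treating the highly connected parts of $G$ separately. This matches the rest of Theorem~\ref{t:lowdet}.
\begin{theorem}\label{t:det}
For every $G$ and $0\le k\le m-n+1$, there is a deterministic learner with surplus $k$ such that, for every $Y$,
\[
M=\scO\left(\Delta_2(Y)\,\min\left\{\frac m{k+1},\sqrt{\frac{mn}{k+1}}\right\}\right).
\]
\end{theorem}

\paragraph{Computational complexity.}
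The running time of \alg\ is polynomial, but larger than that of \textsc{cccc}. Lines 1--6 depend only on $G$ and can be reused across labelings. The learners of Theorems~\ref{t:inst} and~\ref{t:det} predict in polynomial time, but we do not claim a polynomial bound for their selection phase.

\section{Conclusions and open problems}
We have determined, up to constants, how the mistakes of an active link classifier depend on the number of queries beyond a spanning tree. The factor is logarithmic in $n/k$ for randomized learners and polynomial for deterministic ones. On each graph, the randomized factor is governed by the stretch of rooted forests. Three questions remain. Can the bounds of Theorem~\ref{t:main} be attained in nearly linear time? Can those of Theorem~\ref{t:inst} be attained in polynomial time? And on which graphs do adaptive queries beat $\sigma_{k+1}(G)$?

\appendix

\section{Proofs from Sections~\ref{s:prel} and~\ref{s:lower}}\label{a:lower}

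\begin{proof}[Proof of Lemma~\ref{l:halve}]
We perform one step of Bor\r{u}vka's algorithm. Fix $\ell$ and a rooted forest $F$ with at most $2j$ roots. If $F$ has one root, there is nothing to do. Otherwise, for each root $a$, let $e_a$ minimize $\ell(C_e)$ among the crossing edges incident to the tree of $a$, with ties broken by a fixed order of $E$. Viewed as edges between trees, the $e_a$ form an acyclic graph without isolated vertices. Color it properly with two colors, and keep only the roots of a smaller color class. There are at most $j$ of them. For every other root $a$, add $e_a$ to the forest. This attaches the tree of $a$ to a tree whose root is kept.

If the root $r(u)$ was discarded, the new root path of $u$ is $P_u\triangle C_{e_{r(u)}}$. Otherwise it is still $P_u$. So the circuits of non-crossing edges do not change. The new circuit of a crossing edge $e=(u,v)$ is contained in $C_e\cup C_{e_{r(u)}}\cup C_{e_{r(v)}}$, which has length at most $3\ell(C_e)$.
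\end{proof}

The three lower bounds share the following observation. Let $\scB$ be the set of balanced labelings, and let $Y\oplus A$ be the labeling $Y$ with the signs of the edges in $A$ flipped. For each $S\subseteq V$, the map $Y\mapsto Y\oplus\cut(S)$ is a bijection of $\scB$. Consider a possibly adaptive learner with a finite factor. Since $\scB$ is finite, with probability one its coins are such that it makes no mistake on any $Y\in\scB$. Call such coins \textsl{good}.
\begin{lemma}\label{l:fool}
Fix good coins and $Y\in\scB$, and let $H$ be the set of edges queried on $Y$. For $S\subseteq V$, let $Y'=Y\oplus(\cut(S)\setminus H)$. Then $\Delta_2(Y')\le|\cut(S)\cap H|$. On $Y'$ the learner queries $H$ and predicts according to $Y$, thus making $|\cut(S)\setminus H|$ mistakes. Moreover, $(V,H)$ is connected.
\end{lemma}
\begin{proof}
The labeling $Y'$ differs from $Y\oplus\cut(S)\in\scB$ exactly on $\cut(S)\cap H$. It agrees with $Y$ on $H$, so the runs on $Y$ and $Y'$ coincide. If $(V,H)$ were disconnected, some nonempty cut would avoid $H$, and the learner would err on a balanced $Y'$.
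\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lowinst}]
Fix good coins. The learner is not adaptive, so $H$ does not depend on the labels. For $f\in E$, let $\mu(f)$ be the number of mistakes on $Y\oplus\{f\}$, averaged over $Y\in\scB$. These labelings have index at most $1$, so $\E\,\mu(f)\le c$. We claim that
\begin{align}
\cut(S)\cap H=\{f\}&\ \Longrightarrow\ |\cut(S)|=\mu(f)+1,\label{e:one}\\
\cut(S)\cap H=\{f,f'\},\ f\ne f'&\ \Longrightarrow\ |\cut(S)|\le\mu(f)+\mu(f')+2.\label{e:two}
\end{align}
For~(\ref{e:one}), apply Lemma~\ref{l:fool} to $Y\oplus\cut(S)$. For~(\ref{e:two}), note that $Y\oplus\{f\}$ and $Y\oplus\cut(S)\oplus\{f'\}$ agree on $H$ and differ on $|\cut(S)|-2$ test edges. Each of these edges is a mistake on one of the two labelings. Averaging over $Y\in\scB$ proves the claim.

Fix a node $a$, and obtain $H_0$ from $(V,H)$ by repeatedly deleting nodes of degree one other than $a$. Let $R$ consist of $a$ and the nodes of degree at least three in $H_0$. We have $\sum_{v\in H_0}(\deg_{H_0}(v)-2)\le2k-2$, where $a$ contributes at least $-2$ and every other term is nonnegative. Hence $|R|\le2k+1$.

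The nodes of $H_0$ outside $R$ have degree two. So the edges of $H_0$ split into paths, possibly closed, whose ends are in $R$ and whose inner nodes are not. From each path delete an edge $f^*$ minimizing $\mu$. What remains of $H$ is a rooted forest $F$ with root set $R$. If $f\in F$ is not in $H_0$, then $\cut(S_f)\cap H=\{f\}$. If $f\in F$ lies on one of the paths, then $S_f$ consists of the nodes between $f$ and $f^*$ and the trees hanging from them, so $\cut(S_f)\cap H=\{f,f^*\}$. Edges outside $F$ have load $1$. By~(\ref{e:one}) and~(\ref{e:two}), $L_F(f)\le2\mu(f)+2$ for all $f\in E$.

Taking expectations over the coins and using~(\ref{e:double}), we get $\E\sum_e\ell(C_e)\le(2c+2)\ell(E)$ for every $\ell$. Thus $\sigma_{2k+1}(G)\le2c+2$. Lemma~\ref{l:halve} now gives $\sigma_{k+1}(G)\le3\sigma_{2k+2}(G)\le6(c+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lowrand}]
Alon, Karp, Peleg and West \cite{AKPW95} proved that there is a constant $\gamma>0$ with the following property. In every spanning tree of the $q\times q$ grid, $q\ge2$, the tree distance between the endpoints of a grid edge is on average at least $\gamma\ln q$.

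Let $q=\bigl\lfloor\sqrt{n/(2k+2)}\bigr\rfloor$. If $q<2$, then $n/(k+1)<8$ and the statement holds on any tree. Otherwise, glue $2k+2$ copies of the grid at a common corner, and attach leaves to this corner until there are $n$ nodes. Let $m_0$ be the number of edges of one grid, and let $E_0$ be the set of all $(2k+2)m_0$ grid edges.

Fix good coins and $Y\in\scB$, and let $H$ be the set of edges queried on $Y$. By Lemma~\ref{l:fool}, $H$ is connected. Each grid meets the rest of $G$ in a single node, so $H$ is connected within each grid. Since $|H|\le n-1+k$, we can choose $k+1$ grids in which $H$ is a spanning tree. Let $T(Y)$ be the union of these trees. Each $f\in T(Y)$ is a bridge of $H$. Let $S(Y,f)$ be one of its two sides. Counting each tree path edge by edge,
\[
\sum_{f\in T(Y)}\bigl(|\cut(S(Y,f))|-1\bigr)\ge(k+1)\,m_0\,(\gamma\ln q-1)~.
\]
Let $\widetilde Y=Y\oplus\cut(S(Y,f))\in\scB$. By Lemma~\ref{l:fool}, the learner makes $|\cut(S(Y,f))|-1$ mistakes on $\widetilde Y\oplus\{f\}$. The labels it receives and predicts in that run together form $Y$. So the map $(Y,f)\mapsto(\widetilde Y,f)$ is injective. Writing $M(\cdot)$ for the number of mistakes on a labeling, we obtain
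\[
\sum_{\widetilde Y\in\scB}\ \sum_{f\in E_0}M\bigl(\widetilde Y\oplus\{f\}\bigr)\ge|\scB|\,(k+1)\,m_0\,(\gamma\ln q-1)~.
\]
The expectation of the left side is at most $c\,|\scB|\,(2k+2)m_0$. Hence $1+c\ge\frac\gamma2\ln q$. Since $n/(k+1)<2(q+1)^2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lowdet}]
There is a constant $\gamma\in(0,1]$ such that, for every even $q\ge4$, some cubic graph on $q$ nodes has second Laplacian eigenvalue at least $2\gamma$ (by \cite{Bol88} and Cheeger's inequality). Replace each node by $d$ copies and each edge by a complete bipartite graph. The result is $3d$-regular on $N=dq$ nodes. Each of its Laplacian eigenvalues is either $3d$ or $d$ times a corresponding eigenvalue of the cubic graph, so the second one is at least $2\gamma d$. Therefore at least $\gamma d|S|$ edges leave every set $S$ of at most $N/2$ nodes.

Let $t=\min\bigl\{d,\lceil\sqrt{d(k+1)}\,\rceil\bigr\}$. The graph $G$ consists of two copies $A_1,A_2$ of this expander, an independent set $A_0$ of $N$ nodes, and two independent sets $U_1,U_2$ of $t$ nodes each. For $i=1,2$, every node of $U_i$ is joined to every node of $A_i\cup A_0$. Then $3N\le n\le4N$ and $3dN\le m\le7dN$.

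Let $H$ be the set of edges queried on the all-positive labeling, and let $\beta=1+c$. By Lemma~\ref{l:fool},
\begin{equation}\label{e:ratio}
|\cut(S)|\le\beta\,|\cut(S)\cap H|\qquad\text{for all }S\subseteq V,
\end{equation}
and $H$ consists of a spanning tree $T$ and at most $k$ other edges. We show that
\begin{equation}\label{e:beta}
\beta\ge\min\left\{\frac{\gamma dN}{4(t+2k)},\ \frac{3tN}{4(k+1)}\right\}.
\end{equation}
Assume that $\beta$ is smaller than the first term. For $i=1,2$, choose a weighted centroid $a_i$ of $T$, so that each component of $T-a_i$ contains at most $N/2$ nodes of $A_i$. Such a component $S$ satisfies $\gamma d|S\cap A_i|\le\beta|\cut(S)\cap H|$. Over any $t$ or fewer components, the terms $|\cut(S)\cap H|$ add up to at most $t+2k$. So these components together contain fewer than $N/4$ nodes of $A_i$.

If $a_i\notin A_i\cup U_i$, every path from $A_i$ to $a_i$ passes through $U_i$. Then at most $t$ components cover $A_i$, which is impossible. Hence $a_i\in A_i\cup U_i$, and in particular $a_1\ne a_2$.

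Delete from $T$ an edge of the path between $a_1$ and $a_2$, and let $S$ be the side containing $a_1$. The set $V\setminus S$ lies in one component of $T-a_1$, and $S$ lies in one component of $T-a_2$. So both $A_1\cap S$ and $A_2\setminus S$ have more than $3N/4$ nodes. Choose $\lceil3N/4\rceil$ disjoint triples $(v_1,v_0,v_2)\in(A_1\cap S)\times A_0\times(A_2\setminus S)$ and $t$ disjoint pairs $(u_1,u_2)\in U_1\times U_2$. The paths $v_1u_1v_0u_2v_2$, over all these triples and pairs, are edge-disjoint, and each meets $\cut(S)$. Since $|\cut(S)\cap H|\le k+1$, inequality~(\ref{e:ratio}) gives $3tN/4\le\beta(k+1)$. This proves~(\ref{e:beta}).

If $k+1\ge d$, then $t=d$ and both terms in~(\ref{e:beta}) are $\Omega(dN/(k+1))=\Omega(m/(k+1))$. Otherwise $k\le t=\Theta(\sqrt{d(k+1)})$, and both are $\Omega\bigl(N\sqrt{d/(k+1)}\bigr)=\Omega\bigl(\sqrt{mn/(k+1)}\bigr)$.
\end{proof}

\section{Subroutines and proofs from Section~\ref{s:active}}\label{a:upper}

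\begin{proof}[Proof of Lemma~\ref{l:predict}]
Let $x$ be the two-clustering, let $B=\{e:C_e\cap E_\Delta\ne\emptyset\}$, and let $w(B)=\sum_{e\in B}w_e$. For $e=(u,v)\notin B$ we have $Y_e=x_ux_v$ and $\pi(u)\pi(v)=x_ux_{r(u)}x_vx_{r(v)}$. Hence
\begin{equation}\label{e:clean}
Z_e=x_{r(u)}x_{r(v)}\qquad\text{for all }e=(u,v)\notin B.
\end{equation}
Assigning to each root $a$ the vector $x_az$, for a fixed unit vector $z$, gives~(\ref{e:sdp}) a value of at most $4w(B)$. So the computed vectors have value at most $4w(B)+1$.

Put $z'_a=x_az_a$. By~(\ref{e:clean}), $\|z'_{r(u)}-z'_{r(v)}\|=\|z_{r(u)}-Z_ez_{r(v)}\|$ for $e=(u,v)\notin B$. For $e\in B$ the left side is at most $2$. Applying~(\ref{e:dom}) to each coordinate yields
\[
\sum_{(u,v)\in E}\|z'_{r(u)}-z'_{r(v)}\|^2\le\sum_{e=(u,v)\in E}w_e\|z'_{r(u)}-z'_{r(v)}\|^2\le8w(B)+1~.
\]
If a test edge $(u,v)\notin B$ is predicted wrongly, then $\langle z'_{r(u)},z'_{r(v)}\rangle\le0$ by~(\ref{e:clean}). Such an edge contributes at least $2$ to the leftmost sum. Since $w(B)$ is an integer, there are at most $4w(B)$ such edges. Therefore
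\[
M\le|B|+4w(B)\le4\sum_{e\in B}(1+w_e)\le4\sum_{f\in E_\Delta}W(f)~.\qedhere
\]
\end{proof}

The next proof combines Proposition~\ref{p:tree} with several classical ideas. These are density nets \cite{CDG06}, partitions at a scale proportional to the distance from a set of terminals \cite{CKR05}, the cones of \cite{EEST08}, and region growing \cite{GVY96}.

\begin{proof}[Proof of Theorem~\ref{t:forest}]
Let $s=\lceil n/j\rceil$. We write $d$ for the distance in $G$ and $d_U$ for the distance in $G[U]$, both with respect to $\ell$.

\smallskip\noindent{\bf Step 1: roots.}
Let $\rad(v)$ be the smallest radius for which the closed ball around $v$ has at least $s$ nodes. Scan the nodes in nondecreasing order of $\rad$, and put a node in $R$ if its ball is disjoint from the balls of the nodes already in $R$. Then $|R|\le n/s\le j$. Let $h(v)=d(v,R)$. The ball of a rejected node $v$ meets the ball of a root whose radius is no larger, so $h(v)\le2\,\rad(v)$. Consequently,
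\begin{equation}\label{e:small}
\bigl|\{u: d(u,v)<h(v)/2\}\bigr|<s\qquad\text{for all }v\in V.
\end{equation}
For $v\notin R$, fix a neighbor $p(v)$ with $h(v)=h(p(v))+\ell_{(v,p(v))}$. For an edge $e=(u,v)$, let $h_e=\min\{h(u),h(v)\}$, and note that $|h(u)-h(v)|\le\ell_e$.

\smallskip\noindent{\bf Step 2: layers.}
For $\tau>0$, let $\nu(\tau)$ be the number of edges whose endpoints $u,v$ satisfy $h(u)<\tau\le h(v)$. Then $\int_0^\infty\nu\le\ell(E)$. Let $b=10/9$. For each integer $i$, choose $\tau_i$ minimizing $\nu$ on $[b^i,b^{i+1})$. Then
\[
\tau_i\,\nu(\tau_i)\le10\int_{b^i}^{b^{i+1}}\nu\qquad\text{and}\qquad\tau_{i+1}<b^2\tau_i<\tfrac54\tau_i~.
\]
The layers $V_i=\{v:\tau_i\le h(v)<\tau_{i+1}\}$ partition $V\setminus R$. An edge $e$ between two different layers is counted by some $\nu(\tau_i)$ with $h_e<\tau_i$. An edge incident to $R$ has $h_e=0$. So the sum of $h_e$ over all edges not contained in a layer is at most $10\,\ell(E)$.

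\smallskip\noindent{\bf Step 3: cones.}
Fix a nonempty layer $V_i$ and let $\omega=\tau_i/4$, so that $4\omega\le h<5\omega$ on $V_i$. Starting from $U=V_i$, we remove one piece at a time from $U$. We maintain the invariant that every $v\in U$ has $p(v)\in U$ or $p(v)\notin V_i$.

Let $a$ minimize $h$ on $U$. By the invariant, $p(a)$ lies in a lower layer or in $R$. For $v\in U$ and $t\in[0,\omega]$, define
\[
g(v)=h(a)+d_U(a,v)-h(v)\in[0,\infty],\qquad X_t=\{v\in U:g(v)\le t\}~.
\]
We call $X_t$ a cone with center $a$. The function $g$ is nondecreasing along shortest paths of $G[U]$ starting at $a$, so $X_t$ contains such a path to each of its nodes. Hence $G[X_t]$ is connected and
\begin{equation}\label{e:radius}
d_{X_t}(a,v)=g(v)+h(v)-h(a)<2\omega\le h(a)/2\qquad\text{for all }v\in X_t.
\end{equation}
By~(\ref{e:small}), $|X_t|<s$. If $v$ and $p(v)$ are both in $U$, then $g(v)\le g(p(v))$. So removing $X_t$ preserves the invariant.

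It remains to choose $t$. Let $\partial(t)$ be the number of edges between $X_t$ and $U\setminus X_t$. Let $\lambda(t)$ be the total length of the edges of $E[U]$ with an endpoint in $X_t$. Let $\lambda_a^*$ be the total length of the edges of $E[V_i]$ with an endpoint $v$ such that $d(a,v)<2\omega$. Where it is finite, $g$ changes by at most $2\ell_e$ along an edge $e\in E[U]$. Hence $\int_0^t\partial\le2\lambda(t)\le2\lambda_a^*$. We claim that some $t\in[0,\omega]$ satisfies
\begin{equation}\label{e:grow}
\partial(t)\le\frac{2\ln(s+1)}{\omega}\left(\lambda(t)+\frac{\lambda^*_a}{s}\right).
\end{equation}
This is clear if $\lambda^*_a=0$. Otherwise, suppose~(\ref{e:grow}) fails for all $t$. Then the positive function $\Psi(t)=2\lambda^*_a/s+\int_0^t\partial$ satisfies $\Psi'>\Psi\ln(s+1)/\omega$ except at finitely many points. This gives $\Psi(\omega)>(s+1)\Psi(0)=2\lambda^*_a/s+2\lambda^*_a$, a contradiction. We remove a cone satisfying~(\ref{e:grow}), and repeat until $U$ is empty.

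Now sum~(\ref{e:grow}) over the cones of the layer. Each edge of $E[V_i]$ contributes to only one term $\lambda(t)$. Applying~(\ref{e:small}) to its two endpoints shows that it contributes to fewer than $2s$ of the terms $\lambda^*_a$. So at most $6\ln(s+1)\,\ell(E[V_i])/\omega$ edges join different cones of $V_i$, and each of them has $h_e<5\omega$. Let $E_{\rm out}$ be the set of edges of $G$ not contained in any cone. Together with Step~2, we have shown that
\begin{equation}\label{e:out}
\sum_{e\in E_{\rm out}}h_e\le\bigl(10+30\ln(s+1)\bigr)\,\ell(E)~.
\end{equation}

\smallskip\noindent{\bf Step 4: the forest.}
For each cone $X$ with center $a$, apply Proposition~\ref{p:tree} to $G[X]$ and $a$. Let $F$ consist of the resulting trees and of all edges $(a,p(a))$. Each cone is attached by one edge to a lower layer or to $R$, so $F$ is a rooted forest with root set $R$.

The root path of $v\in V_i$ visits at most one cone in each layer $V_{i'}$ with $i'\le i$. By~(\ref{e:radius}) and Proposition~\ref{p:tree}, its length inside that cone is at most $\kappa\tau_{i'}/2$. The edge $(a,p(a))$ by which it leaves has length at most $h(a)<\frac54\tau_{i'}$. Since $\sum_{i'\le i}\tau_{i'}\le b^{i+2}/(b-1)\le12\,h(v)$, we get
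\[
\ell(P_v)\le K\,h(v),\qquad\text{where }K=6\kappa+15~.
\]
Hence every edge satisfies $\ell(C_e)\le(1+K)\ell_e+2Kh_e$. We use this bound and~(\ref{e:out}) on $E_{\rm out}$, and Proposition~\ref{p:tree} inside the cones, which have fewer than $s$ nodes. This gives
\[
\sum_{e\in E}\ell(C_e)\le\Bigl(1+K+\kappa\ln(2s)+2K\bigl(10+30\ln(s+1)\bigr)\Bigr)\ell(E)~.
\]
Since $s+1\le2+n/j$, this is the claimed bound. By continuity in $\ell$, it bounds $\sigma_j(G)$.

Finally, only $\scO(n)$ thresholds $\tau_i$ are needed to determine the layers, and $\nu$ is a step function with at most $n$ jumps. For each center there are at most $n$ distinct cones. When $\lambda^*_a>0$, one that minimizes $\partial(t)/(\lambda(t)+\lambda^*_a/s)$ satisfies~(\ref{e:grow}). So the construction takes polynomial time in rational arithmetic.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:split}]
Process the nodes of $F$ from the leaves up. When processing $v$, let $D_v$ consist of $v$ and of the nodes reachable from $v$ by descending through unmarked nodes only. Mark $v$ if $D_v$ has volume greater than $2m/j$. The sets $D_v$ of marked nodes are disjoint, so fewer than $j$ nodes are marked.

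Let $R'$ consist of $R$, the marked nodes, and the lowest common ancestors of pairs of marked nodes in the same tree. Then $|R'|\le3j$, the set $R'$ is closed under lowest common ancestors, and $R'=R$ if $j=1$. Each component of $F-R'$ is contained in the set $D_v$ of its top node $v$, which is unmarked. So its volume is at most $2m/j$.

For each $a\in R'\setminus R$, consider the path from $a$ to its nearest proper ancestor in $R'$. By closure under lowest common ancestors, these paths share no edges and no inner nodes, and the subtrees hanging from their inner nodes avoid $R'$. From each path delete an edge $f^*$ of least load $L_F$. The result $F'$ is a rooted forest with root set $R'$, and its branches lie in components of $F-R'$.

If $f\in F'$ is on none of the paths, then $S_f$ does not change. If $f\in F'$ is on the path that lost $f^*$, then $S_f$ is replaced by $S_f\triangle S_{f^*}$, where both sets are taken in $F$. In that case
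\[
L_{F'}(f)=|\cut(S_f)\triangle\cut(S_{f^*})|\le L_F(f)+L_F(f^*)\le2L_F(f)~.
\]
An edge $f\notin F'$ has $L_{F'}(f)=1\le L_F(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:weights}]
Form a list of edge sets. It contains, for each branch, the set of edges of $G$ incident to that branch, and for each edge $f$, the singleton $\{f\}$. Each set has at most $2m/j$ elements, and the sizes add up to at most $3m$. Go through the list and collect the sets into groups, closing a group as soon as its total size exceeds $2m/j$. Let $E_1,\dots,E_q$ be the unions of the groups. Then $q\le3j/2+1$ and $|E_i|\le4m/j$. Moreover, for every $f\in E$, the set $\{e:f\in C_e\}$ is contained in some $E_i$.

Consider $q+1$ nonnegative cost functions on $E$: the indicators of $E_1,\dots,E_q$, and $e\mapsto\ell(C_e)$. We sparsify while preserving these costs, as in \cite[Corollary 4]{dHS16}. Let $\chi_a$, $a\in R$, be the standard basis of $\R^R$. For each crossing edge $e=(u,v)$, let $A_e$ be block diagonal, with one block $(\chi_{r(u)}-\chi_{r(v)})(\chi_{r(u)}-\chi_{r(v)})^\top$ and one $1\times1$ block for each of the costs of $e$. These matrices are positive semidefinite, of dimension at most $3j+q+1\le7j$.

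Take $y$ from Proposition~\ref{p:sparse}. Set $w_e=\lceil y_e\rceil$ on crossing edges and $w_e=0$ elsewhere. At most $7c_0j=c_1j$ weights are nonzero. The lower bound of the proposition, on the first block, gives~(\ref{e:dom}). The upper bound gives, for each of the cost functions $\phi$,
\[
\sum_{e\in E}(1+w_e)\phi(e)\le2\sum_{e\in E}\phi(e)+\sum_{e\text{ crossing}}y_e\phi(e)\le4\sum_{e\in E}\phi(e)~.
\]
For the indicators this yields $W(f)\le4\max_i|E_i|\le16m/j$. For the last cost, together with~(\ref{e:double}), it yields
\[
\sum_f\ell_fW(f)=\sum_e(1+w_e)\ell(C_e)\le4\sum_f\ell_fL_F(f)~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The choice of $j$ ensures that $(k+1)/(2c_1)\le j\le m$. If $j=1$, each $F_t$ is a spanning tree, so there are no crossing edges and $n-1$ labels are queried. If $j\ge2$, at most $n-1+c_1j\le n-1+k$ labels are queried. There are $\scO(m\log(2m))$ iterations. Since the weighted loads are integers, each iteration adds $\scO(\log(2m))$ bits to each length. So the running time is polynomial.

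Let $E_\Delta$ be the set of edges violated by an optimal two-clustering. By Lemmas~\ref{l:predict} and~\ref{l:weights}, every design gives
\[
M\le4\Lambda\,\Delta_2(Y)\le128\,c_1\,\frac m{k+1}\,\Delta_2(Y)~.
\]

For the expectation, let $\alpha\ge1$ be such that Line~3 always returns a forest with $\sum_e\ell(C_e)\le\alpha\,\ell(E)$. By~(\ref{e:double}) and Lemmas~\ref{l:split} and~\ref{l:weights}, the current lengths satisfy $\sum_f\ell_fW_t(f)\le8\alpha\,\ell(E)$. So Line~6 multiplies $\ell(E)$ by at most $\exp(8\alpha/\Lambda)$. Also $W_t(f)/\Lambda\in[0,1]$, and $1+x\ge2^x$ on this interval. Comparing the final length of an edge $f$ with the final total length gives
\[
2^{\sum_tW_t(f)/\Lambda}\le m\,\exp(8\alpha N/\Lambda)~.
\]
Since $N\ge\Lambda\ln m$, it follows that $\frac1N\sum_tW_t(f)\le(8\alpha+1)/\ln2\le13\alpha$ for every $f$. Lemma~\ref{l:predict} then yields
\begin{equation}\label{e:final}
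\E\,M\le52\,\alpha\,\Delta_2(Y)~.
\end{equation}
By Theorem~\ref{t:forest}, we may take $\alpha=\scO(\log(2+n/j))=\scO\bigl(\log(2+\frac n{k+1})\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:inst}]
The lower bound is Theorem~\ref{t:lowinst}. For the upper bound, let Line~3 return a forest minimizing $\sum_e\ell(C_e)$ among those with at most $j$ roots. Then~(\ref{e:final}) holds with $\alpha=\sigma_j(G)$. Since $2c_1j\ge k+1$, repeated use of Lemma~\ref{l:halve} gives $\sigma_j(G)\le3^{\lceil\log_2(2c_1)\rceil}\sigma_{k+1}(G)$. As $\sigma_{k+1}(G)\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:det}]
If $k+1\ge m/n$, the minimum is $m/(k+1)$ and we use \alg\ with $t=1$. So assume $k+1<m/n$, and let $\beta=\sqrt{mn/(k+1)}>n$.

We split $G$ along small vertex separators, in the manner of \cite{CCI18}, starting from the partition $\{V\}$. For a part $X$, let $m_X=|E[X]|$ and $t_X=\max\{1,\lceil m_X/\beta\rceil\}$. Call $X$ final if $|X|=1$ or $G[X]$ is $t_X$-vertex-connected.

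Suppose $X$ is not final. Since $G$ is simple and $\beta>|X|$, we have $t_X\le|X|-1$. So $X$ is the disjoint union of a separator $Z$, with $|Z|\le t_X-1\le m_X/\beta$, and two nonempty sets $A,A'$ with no edge between them. We may assume that $m_A\le m_X/2$. Replace $X$ by the parts $A$ and $Z\cup A'$. This separates at most $|A|\,m_X/\beta$ edges, which we pay for by charging $m_X/\beta$ to each node of $A$. Whenever a node is charged, the number of edges in its part is at least halved. Its total charge is thus at most $2m/\beta$. When all parts are final, the set $E'$ of edges between different parts satisfies
\[
|E'|\le2mn/\beta=2(k+1)\beta~.
\]

By Proposition~\ref{p:conn}, each final part $X$ has a spanning tree whose loads in $G[X]$ are at most $4\beta$. Extend these trees to a spanning tree $T$ of $G$, and query $T$. Predict each test edge inside a part by the product of the labels on its tree path. Fix an optimal two-clustering. A mistake on such an edge requires a violated edge on its circuit, so there are at most $4\beta\,\Delta_2(Y)$ of these mistakes.

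It remains to handle $E'$. The graph $G'=(V,T\cup E')$ has $m'\le n+|E'|\le3(k+1)\beta$ edges. If $m'\le n-1+k$, query all of them. Otherwise, let $j$ be as in Line~1 of \alg\ and root $T$ anywhere. Working in $G'$, apply \spl\ to $T$, and then \rew\ with unit lengths. The resulting forest is contained in $T$. As in the proof of Theorem~\ref{t:main}, at most $k$ weights are nonzero. So the total number of queries is at most $n-1+k$. By Lemmas~\ref{l:predict} and~\ref{l:weights}, rule~(\ref{e:pred}) makes at most $64(m'/j)\Delta_2(Y)=\scO(\beta\,\Delta_2(Y))$ mistakes on $E'$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AN19} I.~Abraham and O.~Neiman. Using petal-decompositions to build a low stretch spanning tree. \emph{SIAM J. Comput.}, 48, 2019.
\bibitem{AKPW95} N.~Alon, R.~Karp, D.~Peleg, and D.~West. A graph-theoretic game and its application to the $k$-server problem. \emph{SIAM J. Comput.}, 24, 1995.
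\bibitem{AF09} R.~Andersen and U.~Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.
\bibitem{BSS12} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{Bol88} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 9, 1988.
\bibitem{CKR05} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34, 2005.
\bibitem{CH56} D.~Cartwright and F.~Harary. Structural balance: a generalization of Heider's theory. \emph{Psychological Review}, 63, 1956.
\bibitem{CGVZa} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella. A correlation clustering approach to link classification in signed networks. \emph{COLT}, 2012. Full version arXiv:1301.4769.
\bibitem{CGVZb} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella. A linear time active learning algorithm for link classification. \emph{NIPS}, 2012. Full version arXiv:1301.4767.
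\bibitem{CDG06} T.-H.~H. Chan, M.~Dinitz, and A.~Gupta. Spanners with slack. \emph{ESA}, 2006.
\bibitem{CCI18} L.~S. Chandran, Y.~K. Cheung, and D.~Issac. Spanning tree congestion and computation of generalized Gy\H{o}ri--Lov\'asz partition. \emph{ICALP}, 2018. arXiv:1802.07632.
\bibitem{dHS16} M.~K. de Carli Silva, N.~Harvey, and C.~Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 12, 2016. arXiv:1107.0088.
\bibitem{EEST08} M.~Elkin, Y.~Emek, D.~Spielman, and S.-H. Teng. Lower-stretch spanning trees. \emph{SIAM J. Comput.}, 38, 2008.
\bibitem{GVY96} N.~Garg, V.~Vazirani, and M.~Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. \emph{SIAM J. Comput.}, 25, 1996.
\bibitem{GW95} M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42, 1995.
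\bibitem{Haj26} M.~Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.
\bibitem{Har53} F.~Harary. On the notion of balance of a signed graph. \emph{Michigan Math. J.}, 2, 1953.
\bibitem{HKS12} E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. \emph{COLT}, 2012.
\bibitem{JS21} A.~Jambulapati and A.~Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. \emph{SODA}, 2021.
\bibitem{KMST10} A.~Kolla, Y.~Makarychev, A.~Saberi, and S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. \emph{STOC}, 2010.
\bibitem{Mad10} A.~M\k{a}dry. Fast approximation algorithms for cut-based problems in undirected graphs. \emph{FOCS}, 2010.
\bibitem{Ost04} M.~Ostrovskii. Minimal congestion trees. \emph{Discrete Math.}, 285, 2004.
\bibitem{Rac08} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. \emph{STOC}, 2008.
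\end{thebibliography}

\end{document}
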